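# THE NUMBER OF ACTIVE FUNCTIONS IN MOST MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\max\{f_1,\dots,f_n\}$, $n\ge2$, and determine how many of the functions can be active at the solution once a σ-porous set of problems is discarded. Porosity is understood in the lower sense, and each space of data carries its usual norm. On the cube $[0,1]^d$ the answer is $1$ for continuous data, $\min\{n,d+1\}$ for $C^m$ data with $m\ge1$, and $n$ for data in any Hölder space $C^{m,\beta}$ with $m\ge0$, $0<\beta\le1$. The answer is also $n$ for bounded Lipschitz data on every complete metric space which contains a uniformly perfect set.

*2020 Mathematics Subject Classification.* 49J35, 90C47, 28A05, 54E52.

*Key words and phrases.* Active function, Hölder space, minimax problem, porous set.

## 1. Introduction

Let $X$ be a complete metric space and $n\ge2$. For $f=(f_1,\dots,f_n):X\to\mathbb R^n$ we consider the problem
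$$\hat f(x):=\max\{f_1(x),\dots,f_n(x)\}\to\min,\quad x\in X.$$
The function $f_i$ is *active* at $x$ if $f_i(x)=\hat f(x)$.

Zaslavski [12] studied these problems for continuous data with the uniform metric. He proved that they are well-posed outside a σ-porous set, and that for an open dense set of problems only one function is active near the minimum. Related category results for sup-inf problems can be found in [4, 6]. For smooth data in dimension $d$, transversality gives the generic bound $d+1$ instead, and the exceptional sets in such theorems are also null in the sense of measure [1, 5, 8]. For well-posedness, category can be strengthened to σ-porosity in a wide class of spaces of perturbations [3, 11]. It is natural to ask whether this is also true for the number of active functions.

We answer this question for the spaces $C^m$ and $C^{m,\beta}$ on a cube. For a Banach space $E$ of data, let $N(E)$ be the least integer such that, outside a σ-porous subset of $E$, the problem is well-posed and at most $N(E)$ functions are active at its solution. On $[0,1]^d$ we prove that
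$$N(C^0)=1,\qquad N(C^m)=\min\{n,d+1\}\ \ (m\ge1),\qquad N(C^{m,\beta})=n\ \ (m\ge0,\ 0<\beta\le1).$$
For example, on an interval two active functions suffice outside a σ-porous subset of $C^2$ or of $C^3$. In the intermediate space $C^{2,1/2}$, the problems with all $n$ functions active at the unique solution do not form a σ-porous set, however large $n$ is. We obtain the same conclusion for Lipschitz data on any complete metric space containing a uniformly perfect set, for instance a connected set with more than one point.

The first equality is a simple sharpening of [12]. The second combines semialgebraic geometry with rapidly oscillating perturbations. For the third we construct a class of problems, each with a Cantor set of completely degenerate solutions, which reproduces itself after arbitrary perturbations and much smaller corrections. The use of a covering property at infinitely many scales is reminiscent of stable intersections of Cantor sets [7], although no result of that theory is needed.

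We use the same notion of porosity as [12]; it is a form of lower porosity [10]. Closed balls are denoted by $B(y,r)$. A subset $A$ of a complete metric space is *porous* if, for some $\alpha,r_0>0$, every ball of radius $r\le r_0$ contains a ball of radius $\alpha r$ which misses $A$. Countable unions of porous sets are *σ-porous*. We do not decide whether our negative results hold for the weaker notion of upper porosity.

## 2. Well-posedness of minimax problems

The space of values $\mathbb R^n$ carries the maximum norm, and $\mathbf 1=(1,\dots,1)$. The cube $K=[0,1]^d$, $d\ge1$, carries the Euclidean metric. We use the following Banach spaces of maps with values in $\mathbb R^n$.

- $C^m$ consists of the $m$ times continuously differentiable maps on $K$, with the norm $\max_{|\gamma|\le m}\sup|\partial^\gamma f|$.
- $C^{m,\beta}$ consists of all $f\in C^m$ whose derivatives of order $m$ are β-Hölder. Their largest Hölder constant is added to the norm.
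- $\mathrm{Lip}(X,\rho)$ consists of the bounded Lipschitz maps on a nonempty complete metric space $(X,\rho)$. The norm is $\sup|f|$ plus the Lipschitz constant.

We call $f$ *well-posed* if $\hat f$ has a minimizer $x_f$ to which every minimizing sequence converges.

The following facts are standard; compare [10].

**Lemma 2.1.** *Let $E$ be a Banach space.*

(a) *Let $A\subset E$. Assume that for each $f\in A$ there is $\alpha>0$ such that $B(f,r)\setminus A$ contains a ball of radius $\alpha r$ for all small $r$. Then $A$ is σ-porous.*

(b) *The preimage of a σ-porous set under a bounded linear surjection of Banach spaces is σ-porous.*

(c) *Let $G\subset E$ be nonempty. Assume that for each $f\in G$ and $\epsilon,\alpha>0$ there is a ball $B(h,r)\subset B(f,\epsilon)$ all of whose points lie within $\alpha r$ of $G$. Then $\overline G$ is not σ-porous.*

*Proof.* (a) Let $A_j$ consist of those $f\in A$ for which $\alpha=1/j$ works for all $r\le1/j$. A ball $B(y,r/2)$ either misses $A_j$ or contains some $f\in A_j$, and in the latter case $B(f,r/2)\subset B(y,r)$. Hence $A_j$ is porous.

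(b) This follows from the open mapping theorem.

(c) Otherwise Baire's theorem gives a porous set $A$, with constants $\alpha,r_0$, a point $f\in G$ and $\epsilon\in(0,r_0]$ such that $G\cap B(f,\epsilon)\subset\overline A$. Apply the assumption with $\alpha/2$. A ball of radius $\alpha r$ in $B(h,r)\setminus A$ then has a point of $G$ in its interior, a contradiction. □

The next proposition is an instance of the variational principles of [3, 11]. We include the short argument.

**Proposition 2.1.** *In each of the spaces above, the maps which are not well-posed form a σ-porous set.*

*Proof.* Let $A_j$ be the set of $f$ for which all the sets $\{\hat f\le\inf\hat f+\delta\}$, $\delta>0$, have diameter greater than $2/j$. By completeness, every $f\notin\bigcup_jA_j$ is well-posed.

Given $f$ and $t>0$, choose $\bar x$ with $\hat f(\bar x)<\inf\hat f+t$. Choose $b:X\to[0,1]$ with $b(\bar x)=0$, $b=1$ outside $B(\bar x,1/j)$ and $\|b\mathbf 1\|\le C_j$, where $C_j$ does not depend on $\bar x$. If $\|u-f-4tb\mathbf 1\|\le t$, then $\hat u(\bar x)<\inf\hat f+2t$, while $\hat u\ge\inf\hat f+3t$ outside $B(\bar x,1/j)$. Thus $u\notin A_j$, and $A_j$ is porous. □

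In [12] the space of problems $\mathcal M$ consists of the continuous $f:X\to\mathbb R^n$ with $\hat f$ bounded below. Its metric is $D/(1+D)$, where $D$ is the uniform distance. Let $\mathcal F_0$ be the set of $f\in\mathcal M$ for which there are $j$ and $\delta>0$ such that $f_j>f_i+\delta$ on $\{\hat f<\inf\hat f+\delta\}$ for all $i\ne j$. By [12, Theorem 4.1], $\mathcal F_0$ is open and dense.

**Proposition 2.2.** *The set $\mathcal M\setminus\mathcal F_0$ is porous. The same holds within the Banach space of bounded continuous maps.*

*Proof.* Let $f\in\mathcal M$, $t>0$ and $c=\inf\hat f$. Choose $\bar x$ and $j$ with $f_j(\bar x)=\hat f(\bar x)<c+t$, and an open neighborhood $U$ of $\bar x$ on which $|f-f(\bar x)|\le t$. Let $b:X\to[0,1]$ be continuous, with $b(\bar x)=1$ and $b=0$ outside $U$. Put
$$h_j=f_j-10tb,\qquad h_i=f_i-10tb-5t\quad(i\ne j).$$
If $\sup|u-h|\le t$, then $\hat u(\bar x)<c-8t$, $\hat u\ge c-6t$ outside $U$, and $u_j\ge u_i+t$ on $U$ for $i\ne j$. Hence $u\in\mathcal F_0$. Since $\sup|h-f|\le15t$, both assertions follow. □

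## 3. A porosity result

In this section $m\ge1$. We write $T_xf$ for the Taylor polynomial of order $m$ of $f$ at $x$, and put
$$J_xf(y)=T_xf(x+y)-f(x).$$
Let $\mathcal P_k$ be the space of polynomial maps $P:\mathbb R^d\to\mathbb R^k$ of degree at most $m$ with $P(0)=0$. Call $P$ *degenerate* if $\liminf_{y\to0}|P(y)|/|y|^m=0$.

We use the Tarski–Seidenberg theorem and two further facts about a nonempty semialgebraic set $\Gamma$ [2, Chapters 2 and 8]. First, $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$. Second, each point of $\overline\Gamma$ is the initial point of a real analytic arc whose other points lie in $\Gamma$.

**Lemma 3.1.** *Let $k\ge d$.*

(a) *There is a finite family $\mathcal Q$ of real polynomials on $\mathcal P_k$ with the following property. For each degenerate $P$, some $q\in\mathcal Q$ vanishes at $P$ and has at $P$ a nonzero partial derivative with respect to a coefficient of degree $m$.*

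(b) *If $P$ is degenerate, there are a unit vector $e$, a number $\nu>0$ and points $y(\tau)$ such that $y(\tau)/\tau\to e$ as $\tau\downarrow0$ and $|P(y(\tau))|\le\tau^{m+\nu}$ for all small $\tau>0$.*

*Proof.* For $L\in\mathcal P_k$ consider the $d$-dimensional semialgebraic set
$$\Gamma_L=\{(|y|,\ y/|y|,\ L(y)/|y|^m):\ y\ne0\}.$$

(a) Fix $L$ of degree less than $m$, and let $A$ range over the homogeneous maps of degree $m$. If $L+A$ is degenerate, then $A(e)=-w$ for some $(0,e,w)\in\overline{\Gamma_L}$. These triples form a set of dimension at most $d-1$, and each imposes $k\ge d$ independent linear conditions on $A$. So the set of $A$ for which $L+A$ is degenerate has empty interior.

The degenerate maps form a semialgebraic set, described by the signs of finitely many polynomials. By the preceding paragraph, at a degenerate $P=L+A$ one of these polynomials vanishes without vanishing identically in the variable $A$. If it vanishes there to order $l$ in $A$, one of its derivatives of order $l-1$ has the required property. We take for $\mathcal Q$ the defining polynomials and all their partial derivatives.

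(b) For some $e$ we have $(0,e,0)\in\overline{\Gamma_P}$. Take an analytic arc $(\tau(t),e(t),w(t))$ in $\Gamma_P$ starting from this point. Then $\tau(t)\sim ct^l$ for some $c>0$, $l\ge1$, and $w(t)=O(t)$. Reparametrize by $\tau$, and take $y=\tau(t)e(t)$ and $0<\nu<1/l$. □

**Proposition 3.1.** *Let $n\ge d+2$. The set of $f\in C^m$ for which $\hat f$ has an interior local minimizer with all functions active is σ-porous.*

*Proof.* Define $\pi:\mathbb R^n\to\mathbb R^{n-1}$ by $\pi y=(y_i-y_n)_{i<n}$. We cover the set by countably many pieces, according to whether $J_xf$ is degenerate at the local minimizer $x$, and apply Lemma 2.1(a) to each piece.

*Nondegenerate minimizers.* For a closed cube $Q\subset K$ with rational vertices, let $\mathcal B_Q$ be the set of $f$ with the following property: some $x\in Q$ minimizes $\hat f$ over $Q$, $\pi f(x)=0$, and for some $c>0$
$$|f(y)-f(x)|\ge c|y-x|^m,\quad y\in Q.\tag{3.1}$$
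These sets cover the nondegenerate case. Fix $f\in\mathcal B_Q$ and its point $x$.

Since $n-1>d$, a nonzero real polynomial $p$ vanishes on $\pi J_xf(\mathbb R^d)$. Choose $a\in\mathbb R^n$ with $|a|=1/2$ and $\alpha\in(0,1/2)$ such that the lowest nonzero homogeneous part of $p$ has no zeros in $B(-\pi a,3\alpha)$. Then $p$ has no zeros in $tB(-\pi a,3\alpha)$ for small $t>0$.

Assume that $u\in B(f+ta,\alpha t)$ belongs to $\mathcal B_Q$, with corresponding point $y$. We have $u(y)=(\min_Q\hat u)\mathbf 1$, $f(x)=(\min_Q\hat f)\mathbf 1$ and $\|u-f\|\le t$. Hence $|f(y)-f(x)|\le2t$, and (3.1) gives $|y-x|^m\le2t/c$. By Taylor's formula and $\pi u(y)=0$,
$$|\pi J_xf(y-x)+t\pi a|\le2\alpha t+o(t).$$
This is impossible for small $t$. Thus $\mathcal B_Q$ is σ-porous.

*Degenerate minimizers.* There is $D=D(d)\ge1$ such that for each unit vector $e$ some 8-separated set $\Lambda\subset\mathbb R^d$ has the following property:

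(P) For each $x\in\mathbb R^d$ there are $\tau\in[1,D]$ and $z\in\Lambda$ with $|x+\tau e-z|\le1/2$.

Indeed, take orthonormal coordinates with last basis vector $e$. Choose a periodic sequence $(v_l)_{l\in\mathbb Z}$ for which $\bigcup_l(v_l+8\mathbb Z^{d-1})$ is $1/2$-dense in $\mathbb R^{d-1}$, and put $\Lambda=\bigcup_l(v_l+8\mathbb Z^{d-1})\times\{8l\}$.

Apply Lemma 3.1(a) with $k=n-1$. Fix $q\in\mathcal Q$, an index $i<n$, a multi-index $\gamma$ with $|\gamma|=m$, an integer $j\ge1$, and $e$ from a countable dense subset of the unit sphere. Let $q'$ be the derivative of $q$ with respect to the coefficient of $y^\gamma$ in the $i$th component. Let $\mathcal A$ be the set of $u\in C^m$ for which some point $x$ satisfies:

(i) $B(x,1/j)\subset K$, where the ball is taken in $\mathbb R^d$, and $x$ minimizes $\hat u$ on this ball;

(ii) $q(\pi J_xu)=0$ and $|q'(\pi J_xu)|\ge1/j$;

(iii) for each $\tau\in(0,1/j]$ there is $y$ with $|y-\tau e|\le\tau/(2D)$ and $|J_xu(y)|\le\tau^{m+1/j}$.

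By Lemma 3.1 these countably many sets cover the degenerate case.

Fix $f\in\mathcal A$. Take smooth functions $b,b_1$ such that $b=1$ on $B(0,1)$, $\operatorname{supp}b\subset B(0,2)$, $b_1=1$ on $B(0,3)$ and $\operatorname{supp}b_1\subset\{|y|<4\}$. For $t,\eta,\epsilon\in(0,1)$ define
$$h(y)=f(y)-t\epsilon^m\sum_z b\Big(\frac{y-z}{\epsilon}\Big)\mathbf 1+\eta t\sum_z s_z\,b_1\Big(\frac{y-z}{\epsilon}\Big)(y-z)^\gamma\mathbf e_i.\tag{3.2}$$
Here $z$ runs over $\epsilon\Lambda\cap K$, $\mathbf e_i$ is the $i$th basis vector, and the sign $s_z=\pm1$ is chosen so that $s_z\,q(\pi J_zf)\,q'(\pi J_zf)\ge0$. The two added terms have norms at most $Ct$ and $C\eta t$, where $C=C(d,m)$.

We choose a small $\eta$, then a small $\alpha\le\eta$, then any sufficiently small $t$, and finally a small $\epsilon$. We claim that $B(h,\alpha t)\cap\mathcal A=\emptyset$. Assume that $u$ lies in this intersection, with corresponding point $x$. The terms $o(\cdot)$ below refer to $\epsilon\to0$ and are uniform in $u$ and $x$.

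Suppose first that $|x-z|\le2\epsilon$ for some $z\in\epsilon\Lambda\cap K$. Since $\pi\mathbf 1=0$,
$$\pi J_xu=\pi J_zf+\eta t s_z\,y^\gamma\mathbf e_i+O(\alpha t)+o(1).$$
By (ii), $|q'(\pi J_zf)|\ge1/(2j)$. The choice of $s_z$ now gives
$$|q(\pi J_xu)|\ge\frac{\eta t}{2j}-C'(t^2+\alpha t)-o(1)>0,$$
where $C'$ is independent of $\eta,\alpha,t,\epsilon$. This contradicts (ii).

In the remaining case the first sum in (3.2) vanishes near $x$. By (P) and (iii) there are $z\in\epsilon\Lambda$ and $y$ such that
$$|y|\le2D\epsilon,\qquad |x+y-z|\le\epsilon,\qquad J_xu(y)=o(\epsilon^m).$$
For small $\epsilon$ both $z$ and $x+y$ lie in $B(x,1/j)$. Consider the Taylor remainder at $x+y$, with base point $x$. For $f$ it is $o(\epsilon^m)$. For the first added term in (3.2) it equals $-t\epsilon^m\mathbf 1$. For the rest of $u$ its norm is at most $C''\eta t\epsilon^m$, where $C''=C''(d,m)$. If $C''\eta\le1/2$, every coordinate of $u(x+y)-u(x)$ is therefore negative. This contradicts (i).

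The claim is proved, and $\mathcal A$ is σ-porous by Lemma 2.1(a). □

**Theorem 3.1.** *Let $m\ge1$. Outside a σ-porous subset of $C^m$, at most $d+1$ functions are active at every local minimizer of $\hat f$. On a nonempty open subset of $C^m$, exactly $\min\{n,d+1\}$ functions are active at every global minimizer.*

*Proof.* Let $x$ be a local minimizer whose set $I$ of active indices has at least $d+2$ elements. Let $F$ be the face of $K$, possibly $K$ itself, which contains $x$ in its relative interior. Then $x$ is a local minimizer for $(f_i|_F)_{i\in I}$, with all functions active. If $\dim F\ge1$, this restriction lies in the σ-porous set of Proposition 3.1. If $F$ is a vertex, it lies in the porous set $\mathbb R\mathbf 1$. Restriction is a bounded linear surjection, and there are finitely many pairs $(I,F)$. Lemma 2.1(b) gives the first assertion.

Let $k=\min\{n,d+1\}$. Put $f_i(x)=x_i-1/2$ for $i<k$, $f_k=-\sum_{i<k}f_i$, and $f_i=-1$ for $i>k$. If $u$ is close to $f$, then at any minimizer of $\hat u$ the first $k-1$ coordinates are close to $1/2$, and the $u_i$ with $i>k$ are inactive. Any $k-1$ of the gradients of $f_1,\dots,f_k$ are linearly independent. Hence any $k-1$ of the functions $u_1,\dots,u_k$ have a common direction of descent in these coordinates. So all of $u_1,\dots,u_k$ are active. □

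## 4. A non-porosity result

A nonempty set $Y\subset X$ is *uniformly perfect* if there are $c_0,t_0\in(0,1]$ such that for all $y\in Y$ and $t\in(0,t_0]$ some $y'\in Y$ satisfies $c_0t\le\rho(y,y')\le t$. Every connected set with more than one point has this property. We treat two settings together.

(H) $X=K$, $Y=[1/3,2/3]^d$ and $E=C^{m,\beta}$, where $m\ge0$ and $0<\beta\le1$.

(L) $X$ is a complete metric space with a uniformly perfect subset $Y$, and $E=\mathrm{Lip}(X,\rho)$. In this case $m=0$, $\beta=1$, polynomials are constants, and $T_zf=f(z)$.

Put $s=m+\beta$. The letter $C$ denotes constants depending only on the setting. Polynomials have values in $\mathbb R^n$ and degree at most $m$, and $T_zf$ is again the Taylor polynomial of order $m$. Define
$$|P|_{x,t}=\max_{|\gamma|\le m}t^{|\gamma|-s}|\partial^\gamma P(x)|.$$
For $\rho(x,x')\le4t$ and $t'\le t$ we have
$$|P|_{x',t}\le C|P|_{x,t},\qquad (t/t')^\beta|P|_{x,t}\le|P|_{x,t'}\le(t/t')^s|P|_{x,t}.\tag{4.1}$$
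Taylor's formula gives
$$|f(x)-T_zf(x)|\le C\|f\|\rho(x,z)^s,\tag{4.2}$$
$$|T_zf-T_{z'}f|_{x,t}\le C\|f\|(\rho(z,z')/t)^\beta\quad\text{if }z,z'\in B(x,4t).\tag{4.3}$$

For a nonempty compact $Z\subset X$ put $\rho_Z=\min\{1,\operatorname{dist}(\cdot,Z)\}$. There is a real function $\psi_Z$ such that
$$\psi_Z\ge\rho_Z^s,\qquad\|\psi_Z\mathbf 1\|\le C,\qquad T_z\psi_Z=0\quad(z\in Z).$$
In case (L) take $\psi_Z=\rho_Z$. In case (H) take a constant multiple of $\Delta^s$, where $\Delta$ is the regularized distance [9, Chapter VI, Theorem 2]. It is smooth outside $Z$, is comparable to $\operatorname{dist}(\cdot,Z)$, and satisfies $|\partial^\gamma\Delta|\le C_\gamma\operatorname{dist}(\cdot,Z)^{1-|\gamma|}$, with constants independent of $Z$.

We now construct a Cantor set whose scales have recurrent gaps. For an integer $j=\sum\varepsilon_i2^i$, $\varepsilon_i\in\{0,1\}$, put $\ell(j)=\sum\varepsilon_i4^i$. The function $\ell$ is strictly increasing, and
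$$\ell(a2^J+i)=4^J\ell(a)+\ell(i),\quad 0\le i<2^J.\tag{4.4}$$
Set $\theta=c_0/100$, $\lambda_j=t_0\theta^{\ell(j)}$ and, for $j\ge1$, $\sigma_j=c_0\lambda_{j-1}/10$.

For finite binary words $w$ choose points $z_w\in Y$ such that
$$z_{w0}=z_w,\qquad c_0\lambda_{|w|}\le\rho(z_{w1},z_w)\le\lambda_{|w|}.$$
The limits along infinite branches form a Cantor set $W$. Let $W_w$ be the part coming from branches which begin with $w$. Then
$$z_w\in W_w\subset B(z_w,2\lambda_{|w|}),\qquad\operatorname{dist}(W_w,W_{w'})\ge9\sigma_j\quad(w\ne w',\ |w|=|w'|=j).\tag{4.5}$$
If $w$ is nonempty and $w'$ properly extends $w$, then
$$B(z_{w'},2\sigma_{|w'|})\subset B(z_w,\sigma_{|w|}/4).\tag{4.6}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For nonempty $w$ put $\chi_w(x)=\chi(\rho(x,z_w)/\sigma_{|w|})$.

**Lemma 4.1.** *Assume that polynomials $P_w$, $w\neq\emptyset$, satisfy $|P_w|_{z_w,\sigma_{|w|}}\le M$. Then the pointwise sum $v=\sum_w\chi_wP_w$ belongs to $E$, $\|v\|\le CM$, and*
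$$T_zv=\sum_{w:\,z\in W_w}P_w\quad\text{for }z\in W.$$

*Proof.* Let $v_j$ be the sum over words of length $j$. Its terms have disjoint supports, so $|\partial^\gamma v_j|\le CM\sigma_j^{s-|\gamma|}$ for $|\gamma|\le m$. Thus $\sum v_j$ converges uniformly with its derivatives up to order $m$. This bounds those derivatives and gives the formula for $T_zv$.

Let $G_j=\partial^\gamma v_j$, where $|\gamma|=m$. Then $|G_j|\le CM\sigma_j^\beta$, and $G_j$ has Lipschitz constant at most $CM\sigma_j^{\beta-1}$. Let $\tau=\rho(x,y)>0$. The levels with $\sigma_j\le2\tau$ contribute at most $CM\tau^\beta$ to $\sum_j|G_j(x)-G_j(y)|$. Each other level also contributes at most $CM\tau^\beta$.

Suppose that $\sigma_j>2\tau$ and $G_j(x)\ne G_j(y)$. By (4.6), for every $i<j$ both points lie in one ball $B(z_w,3\sigma_i/4)$ with $|w|=i$, and $G_i$ is constant on that ball. Hence at most one level with $\sigma_j>2\tau$ contributes. □

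Let $V$ be the space of families $b=(b_\gamma)_{|\gamma|\le m}$, $b_\gamma\in\mathbb R^n$, with the maximum norm. We identify $\mathbb R^n$ with the families in which only $b_0$ may be nonzero.

**Lemma 4.2.** *For all $R,\eta>0$ there are finite sets $S^+\subset V$, $S^-\subset\mathbb R^n$ and $\kappa>0$ such that:*

(a) *if $|b|\le R$, then $|p^+-p^--b|\le\eta$ for some $p^+\in S^+$, $p^-\in S^-$;*

(b) *if $|b|\le R$, then $|b+p^+-c'\mathbf 1|\le\eta$ for some $p^+\in S^+$, $c'\in[-R,R]$;*

(c) *if $p\ne p'$ both lie in $S^+$ or both lie in $S^-$, then some coordinate of $p_0-p'_0$ is at least $\kappa$.*

*Proof.* The hyperplanes $H^+=\{\sum y_i=0\}$ and $H^-=\{y_1+\sum y_i=0\}$ of $\mathbb R^n$ are distinct. Every nonzero vector in either of them has a positive coordinate. Put $V^+=\{b:b_0\in H^+\}$. Then $V=V^++H^-=V^++\mathbb R\mathbf 1$. By compactness there are finite sets $S^+\subset V^+$ and $S^-\subset H^-$ satisfying (a) and (b) with $\eta/2$; in (b), $c'$ is the mean of the coordinates of $b_0$. Move the points of $S^+$ slightly within $V^+$ so that their components $p_0$ become distinct. Then (c) holds for some $\kappa>0$. □

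Let $f^0=\psi_W\mathbf 1$. By (4.2) there is an open ball $\mathcal U$ centered at $f^0$ such that for all $f\in\mathcal U$, $z\in W$, $x\in X$ and $i$,
$$f_i(x)\ge(T_zf)_i(x)+\rho_W(x)^s-2^{-s}\rho(x,z)^s.\tag{4.7}$$

For a nonempty closed $Z\subset W$, call $w$ a *$Z$-word* if $W_w\cap Z\ne\emptyset$. Call $Z$ *rich* if there are integers $q,a_0\ge0$ such that every $Z$-word of length $a2^q$, $a\ge a_0$, extends to at least two $Z$-words of length $(a+1)2^q$.

Denote by $\mathcal G$ the set of $f\in\mathcal U$ for which there are a rich set $Z$ and $c\in\mathbb R$ such that
$$\hat f\ge c\ \text{ on }X,\qquad T_zf=c\mathbf 1\ \text{ for all }z\in Z.$$
Clearly $f^0\in\mathcal G$.

**Proposition 4.1.** *For each $f\in\mathcal G$ and $\epsilon,\alpha\in(0,1)$ there is a ball $B(h,r)\subset B(f,\epsilon)$ all of whose points lie within $\alpha r$ of $\mathcal G$.*

*Proof.* Let $Z,q,a_0,c$ correspond to $f$. We may assume that $B(f,\epsilon)\subset\mathcal U$. By (4.3) there is a constant $R$ such that
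$$|T_xg|_{x,t_0}\le R\|g\|,\qquad|T_yg-T_xg|_{x,t}\le R\|g\|\quad\text{if }\rho(x,y)\le4t.$$
Let $\eta=\alpha/(2C_q)$, where the constant $C_q$, which appears in Step 3, depends only on $q$ and the setting. Take $S^\pm$ and $\kappa$ from Lemma 4.2.

Let $J>q$ be a large integer. The symbols $O$ and $o$ refer to $J\to\infty$ with all preceding choices fixed. They are uniform in the words, points and perturbations below. Put
$$t_a=\lambda_{a2^J},\qquad\delta=\tfrac{c_0}{10}\,\theta^{(4^J-1)/3},\qquad r=\delta^{5s/2}.$$
By (4.4),
$$\sigma_{(a+1)2^J}=\delta t_a,\qquad t_{a+1}\le C\delta^3t_a,\qquad\lambda_{a2^J+2^{J-1}}=o(t_a).\tag{4.8}$$

*Step 1. The center $h$.* We define inductively *labelled* $Z$-words of lengths $a2^J$. The empty word is labelled. For a labelled word $w\ne\emptyset$, choose $Z$-words $w^+,w^-$ of length $|w|+2^{J-1}$ which extend $w$ and differ within their first $|w|+2^q$ letters. For $w=\emptyset$ choose a single $Z$-word $w^+$ of length $2^{J-1}$; the sign $-$ is not used there.

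Since $Z$ is rich, for large $J$ each $w^\iota$, $\iota=\pm$, extends to at least $2^{2^{J-1-q}}$ different $Z$-words of length $|w|+2^J$. Choose distinct ones $w(\iota,p)$, $p\in S^\iota$, and call them labelled. Let $Z_1\subset Z$ be the compact set of points whose branches have labelled initial segments of all lengths $a2^J$.

For a labelled $w$ of length $a2^J$, write $|\cdot|_w=|\cdot|_{z_{w^+},t_a}$. For $b\in V$ let $P_w[b]$ be the polynomial with
$$\partial^\gamma P_w[b](z_{w^+})=t_a^{s-|\gamma|}b_\gamma.$$
Thus $|P_w[b]|_w=|b|$. Define
$$\Phi=r\sum_{w,\iota,p}\chi_{w(\iota,p)}P_w[p],\qquad h=f+\epsilon_1\psi_{Z_1}\mathbf 1+\Phi.$$
Here $\epsilon_1>0$ is independent of $J$ and so small that $\|\epsilon_1\psi_{Z_1}\mathbf 1\|\le\epsilon/2$. By (4.1), (4.8) and Lemma 4.1,
$$\|\Phi\|=O(r\delta^{-s})=O(\delta^{3s/2}).$$
Hence $B(h,2r)\subset B(f,\epsilon)$ for large $J$.

*Step 2. Selection of a rich set.* Let $\|g\|\le r$. We must find an element of $\mathcal G$ within $\alpha r$ of $h+g$. We *select* some labelled words, starting with the empty word.

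For $w=\emptyset$ write $T_{z_{w^+}}g=rP_w[b]$, where $|b|\le R$. Lemma 4.2(b) gives $p^+\in S^+$ and $c_1=O(r)$ such that
$$|T_{z_{w^+}}g+rP_w[p^+]-c_1\mathbf 1|_w\le\eta r.\tag{4.9}$$
Select $w(+,p^+)$.

For a selected $w\ne\emptyset$ write $T_{z_{w^-}}g-T_{z_{w^+}}g=rP_w[b]$, where $|b|\le R$. Lemma 4.2(a) gives $p^\pm\in S^\pm$, depending on $w$, such that
$$\big|(T_{z_{w^+}}g+rP_w[p^+])-(T_{z_{w^-}}g+rP_w[p^-])\big|_w\le\eta r.\tag{4.10}$$
Select $w(+,p^+)$ and $w(-,p^-)$.

The branches through selected words define a compact set $Z'\subset Z_1$. It is rich, with $J$ in place of $q$ and $a_0=1$.

Put $Q_z=T_z(\Phi+g)$. For a labelled $w$ of length $a2^J$ and $z\in Z_1\cap W_{w(\iota,p)}$, we have
$$\big|Q_z-A_w-T_{z_{w^\iota}}g-rP_w[p]\big|_w=o(r),\tag{4.11}$$
where the polynomial $A_w$ depends only on $w$, and $A_\emptyset=0$. To see this, expand $T_z\Phi$ by Lemma 4.1, and let $A_w$ be the sum of the terms which precede $rP_w[p]$. By (4.1) and (4.8), the later terms have total norm $O\big(r\sum_{a'>a}(t_{a'}/t_a)^\beta\big)=o(r)$. Finally, $\operatorname{diam}W_{w^\iota}=o(t_a)$, so $|T_zg-T_{z_{w^\iota}}g|_w=o(r)$ by (4.3).

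*Step 3. The correction.* For a selected $w$, let $\zeta_w\in Z'\cap W_w$ be the point obtained by always following the selected successor with sign $+$. If $w\ne\emptyset$, let $w^*$ be its selected successor with sign $-$, and let $\bar w$ be the initial segment of $w^-$ of length $|w|+2^q$. Put
$$g'=c_1\mathbf 1-Q_{\zeta_\emptyset}+\sum_{w\ne\emptyset\text{ selected}}\chi_{\bar w}\,(Q_{\zeta_w}-Q_{\zeta_{w^*}}).$$
By (4.9)–(4.11), the norms $|c_1\mathbf 1-Q_{\zeta_\emptyset}|_\emptyset$ and $|Q_{\zeta_w}-Q_{\zeta_{w^*}}|_w$ are at most $(\eta+o(1))r$. By (4.4), the ratio $\sigma_{|\bar w|}/\lambda_{|w|}$ depends only on $q$ and the setting. Therefore (4.1) and Lemma 4.1 give, for large $J$,
$$\|g'\|\le C_q(\eta+o(1))r\le\alpha r.$$

Let $z\in Z'$, and let $w_0=\emptyset,w_1,\dots$ be the selected words on its branch. We have $z\in W_{\bar w}$ exactly when this branch passes through $w^*$. Also $\zeta_{w_{a+1}}=\zeta_{w_a}$ whenever the sign $+$ is followed. Since $\zeta_{w_a}\to z$,
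$$T_zg'=c_1\mathbf 1-Q_{\zeta_{w_0}}+\sum_{a\ge0}(Q_{\zeta_{w_a}}-Q_{\zeta_{w_{a+1}}})=c_1\mathbf 1-Q_z.$$
Thus $v=\Phi+g+g'-c_1\mathbf 1$ satisfies
$$T_zv=0\quad(z\in Z'),\qquad\|v\|=O(r\delta^{-s})=O(\delta^{3s/2}).\tag{4.12}$$

The map $u=h+g+g'$ lies in $\mathcal U$, and $T_zu=(c+c_1)\mathbf 1$ for $z\in Z'$. To prove that $u\in\mathcal G$ it remains to show that $\hat u\ge c+c_1$, that is,
$$\max_i\{f_i(x)-c+v_i(x)\}+\epsilon_1\psi_{Z_1}(x)\ge0,\quad x\in X.\tag{4.13}$$

*Step 4. Minimality.* Assume first that $\rho_{Z_1}(x)\ge\delta^{5/4}\rho_{Z'}(x)$. By (4.2) and (4.12), for large $J$,
$$|v(x)|\le O(\delta^{3s/2})\,\rho_{Z'}(x)^s\le\epsilon_1\delta^{5s/4}\rho_{Z'}(x)^s\le\epsilon_1\psi_{Z_1}(x).$$
Since $\hat f\ge c$, (4.13) follows.

Assume now that $\rho_{Z_1}(x)<\delta^{5/4}\rho_{Z'}(x)$, and let $z$ be a point of $Z_1$ nearest to $x$. Then $z\notin Z'$. Let $w$ be the last selected word on its branch, and let $|w|=a2^J$. We have $z\in W_{w(\iota,p)}$, where $p$ differs from the selected label $p^\iota$. Choose $z'\in Z'\cap W_{w(\iota,p^\iota)}$. Since $\rho_{Z'}(x)\le\rho(x,z)+4t_a$,
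$$\rho(x,z)\le8\delta^{5/4}t_a.\tag{4.14}$$

Both $z$ and $z'$ lie in $W_{w^\iota}$. By (4.12), (4.11), and (4.3) applied to $g'$,
$$T_zv=T_zv-T_{z'}v=rP_w[p-p^\iota]+o(r)\quad\text{in the norm }|\cdot|_w.$$
If $\iota=-$, the polynomial $P_w[p-p^\iota]$ is constant. If $\iota=+$, then $\rho(x,z_{w^+})=o(t_a)$. In both cases
$$T_zv(x)=rt_a^s\,(p_0-p_0^\iota+o(1)).$$
By (4.2), (4.12) and (4.14), $|v(x)-T_zv(x)|=O(\delta^{s/4}rt_a^s)$. Lemma 4.2(c) now gives an index $i$ such that
$$v_i(x)\ge(\kappa-o(1))\,rt_a^s.\tag{4.15}$$

A point of $W$ nearest to $x$ lies within $16\delta^{5/4}t_a<9\delta t_a$ of $z$. By (4.5) and (4.8) it belongs to $W_{w(\iota,p)}$, whose diameter is at most $4t_{a+1}$. Hence
$$\rho(x,z)\le2\max\{\rho_W(x),4t_{a+1}\}.$$
Since $T_zf=c\mathbf 1$, relations (4.7) and (4.8) give
$$f_i(x)-c\ge-(4t_{a+1})^s\ge-C\delta^{3s}t_a^s=-C\delta^{s/2}rt_a^s.$$
Together with (4.15), this implies (4.13) for large $J$. Proposition 4.1 is proved. □

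**Theorem 4.1.** *In each of the settings (H) and (L), the set of well-posed $f\in E$ such that*
$$x_f\in\overline Y\quad\text{and}\quad T_{x_f}f=(\inf\hat f)\mathbf 1$$
*is not σ-porous. For every such $f$, all $n$ functions are active at $x_f$.*

*Proof.* By Proposition 4.1 and Lemma 2.1(c), $\overline{\mathcal G}$ is not σ-porous. By Proposition 2.1, neither is the set of its well-posed elements. Let $f$ be one of them, and let $f^k\to f$ with $f^k\in\mathcal G$. Choose $z_k\in W$ with $T_{z_k}f^k=(\inf\hat f^k)\mathbf 1$. Then $(z_k)$ is a minimizing sequence for $\hat f$, so $z_k\to x_f$. Passing to the limit gives the assertion. □

## 5. Main results

Propositions 2.1 and 2.2 and Theorems 3.1 and 4.1 imply the following two theorems.

**Theorem 5.1.** *Let $d\ge1$ and $n\ge2$. For minimax problems on $[0,1]^d$:*

(a) $N(C^0)=1$;

(b) $N(C^m)=\min\{n,d+1\}$ *for every integer $m\ge1$;*

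(c) $N(C^{m,\beta})=n$ *for every integer $m\ge0$ and every $\beta\in(0,1]$.*

**Theorem 5.2.** *Let $n\ge2$, and let $(X,\rho)$ be a complete metric space which contains a uniformly perfect set. Then $N(\mathrm{Lip}(X,\rho))=n$.*

For large $n$ the exceptional set in Theorem 5.1(c) is small in both category and measure. Indeed, let $n-1>d/\min\{s,1\}$ and consider the closed set of $f\in C^{m,\beta}$ whose components all agree at some point. For every $f$ the set $\pi f(K)$ has Hausdorff dimension less than $n-1$. So $f+a$ lies outside this closed set for almost every $a\in\mathbb R^n$. The set is therefore nowhere dense and Haar null, although it is not σ-porous.

The next corollary shows that the jet transversality theorem has no σ-porous version in Hölder spaces.

**Corollary 5.1.** *Let $d,k\ge1$, $m\ge0$ and $0<\beta\le1$. The maps in $C^{m,\beta}([0,1]^d,\mathbb R^k)$ which vanish at some interior point together with all derivatives of order at most $m$ do not form a σ-porous set. In particular, for $k=1$ and $m\ge2$, the set of functions with a degenerate interior critical point is not σ-porous.*

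*Proof.* Apply Theorem 4.1 with $n=k+1$, and Lemma 2.1(b) to the surjection $f\mapsto\pi f$. □

By a *modulus* we mean a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A space is *scattered* if each of its nonempty subsets has an isolated point.

**Corollary 5.2.** *Let $n\ge2$ and let $(X,\rho)$ be a nonempty complete metric space. Write $N_\omega=N(\mathrm{Lip}(X,\omega\circ\rho))$.*

(a) *If $X$ is scattered, then $N_\omega=1$ for every modulus $\omega$.*

(b) *If $X$ is not scattered, then $N_\omega=n$ for some modulus $\omega$.*

(c) *If $X$ contains a connected set with more than one point, then $N_\omega=n$ for every modulus $\omega$.*

*Proof.* The metric $\omega\circ\rho$ is complete and induces the same topology as $\rho$. Thus (c) follows from Theorem 5.2.

(a) Let $X_j$ be the set of $x$ such that all other points of $B(x,1/j)$ have smaller Cantor–Bendixson rank than $x$. These sets are $1/j$-separated and cover $X$. On a nonempty $X_j$ the Lipschitz norm for $\omega\circ\rho$ is equivalent to the uniform norm. Restriction to $X_j$ is onto, by McShane's extension theorem. If two functions are active at a minimizer lying in $X_j$, then $f|_{X_j}$ belongs to the porous set of Proposition 2.2. Now apply Lemma 2.1(b) and Proposition 2.1.

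(b) The space $X$ contains a nonempty perfect set. The usual binary construction in this set gives a Cantor set and numbers $b_j>0$, with $b_{j+1}\le b_j/4$, such that any two branches which split at level $j$ have distance in $[b_{j+1},b_j]$. The piecewise linear function with $\omega(b_j)=2^{-j}$, continued linearly beyond $b_0$, is a modulus. The Cantor set is uniformly perfect for $\omega\circ\rho$, and Theorem 5.2 applies. □
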